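# The conjugate of a quasipolyhedral function: exact criteria and possible singular sets

Claude

*Autonomous unpublished manuscript*

The conjugate of a finite-valued, co-finite, quasipolyhedral convex function on $\mathbb R^n$ is known to be quasipolyhedral. We study the conjugate $f^*$ of an arbitrary quasipolyhedral function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. It agrees with a polyhedral function near $u\in\operatorname{dom}f^*$ if and only if the minimizers of $f-\langle u,\cdot\rangle$ form a non-empty polyhedron. When $f$ is finite-valued, $f^*$ is quasipolyhedral if and only if the facets of $\operatorname{epi}f$ are polyhedra and their inequalities form a Farkas-Minkowski system. Our main result determines all the triples formed by $\operatorname{dom}f$, $\operatorname{dom}f^*$ and the set where $f^*$ is not locally polyhedral. Each triple is realized uniformly close to any closed proper convex function with the same two domains.

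**Keywords:** Quasipolyhedral convex functions; Conjugate function; Farkas-Minkowski systems; Barrier cone; Uniform approximation.

**Mathematics Subject Classification:** 52A41; 52A20; 90C25; 90C34.

## 1. Introduction

This paper deals with the extent to which local polyhedrality passes from a convex function to its conjugate. We begin with the notions involved.

Let $\Gamma$ be the class of closed proper convex functions $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, with effective domain $\operatorname{dom}f$ and epigraph $\operatorname{epi}f$. The *conjugate*
$$f^*(u):=\sup\{\langle u,x\rangle-f(x)\mid x\in\mathbb R^n\}$$
also belongs to $\Gamma$, and $f^{**}=f$. The function $f$ is *co-finite* when $\operatorname{dom}f^*=\mathbb R^n$. A set is *quasipolyhedral* if it meets every polytope in a (possibly empty) polytope, and $f\in\Gamma$ is *quasipolyhedral* if $\operatorname{epi}f$ is. The domain of such a function need not be closed.

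Quasipolyhedral sets were investigated by Klee [6], who called them boundedly polyhedral and used them to approximate closed convex sets. Fajardo, López and Puente [5] related finite-valued quasipolyhedral functions to linear semi-infinite systems. They proved that, if such a function is co-finite, then its conjugate is quasipolyhedral [5, Proposition 5.2]. This is the result that we improve.

Operations preserving quasipolyhedrality were considered in [4], and conjugates and subdifferentials were studied further in [3]. We know these two papers only through their abstracts, so some overlap with Sections 2 and 3 is possible. In particular, we claim no priority for Corollary 3.1. A close geometric relative of Section 3 is Voigt's theorem (see [9]): a Voronoi cell of a discrete set is a polyhedron exactly when the cone spanned by the set from the corresponding site is finitely generated.

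We measure the failure of quasipolyhedrality by the *singular set* $\operatorname{Sing}f^*$. It consists of the points of $\operatorname{dom}f^*$ near which $f^*$ agrees with no polyhedral function. For quasipolyhedral $f$, the theorem of [5] says that this set is empty if $\operatorname{dom}f=\operatorname{dom}f^*=\mathbb R^n$. We find all its possible values, for every pair of domains.

Section 2 contains the notation and some local facts. In Section 3 we compute $\operatorname{Sing}f^*$ for any quasipolyhedral $f$. For finite-valued $f$, Section 4 gives a necessary and sufficient condition for this set to be empty, in terms of a linear representation. Section 5 characterizes the pairs $(\operatorname{dom}f,\operatorname{dom}f^*)$ with $f\in\Gamma$.

Section 6 contains the main result, Proposition 6.2, which describes all the triples $(\operatorname{dom}f,\operatorname{dom}f^*,\operatorname{Sing}f^*)$ with $f$ quasipolyhedral. It yields the following alternative for the quasipolyhedral functions with a given attainable pair of domains $(C,D)$. All of them have a quasipolyhedral conjugate if and only if $D$ is relatively open. Some of them do if and only if $D$ is polyhedral at each of its points.

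The construction in Section 6 borrows from Azagra's gluing method [1] the idea of taking maxima of slightly lowered convex minorants. Here it has to be applied to a function and to its conjugate at the same time, while a prescribed set is kept singular.

## 2. Preliminaries

We write $\operatorname{conv}$, $\operatorname{cone}$, $\operatorname{aff}$, $\operatorname{cl}$, $\operatorname{int}$ and $\operatorname{rint}$ for the convex, conical and affine hulls, the closure, the interior and the relative interior. The open unit balls of the Euclidean and Chebyshev norms are $\mathbb B$ and $\mathbb B_\infty$, and $e:=(0_n,1)\in\mathbb R^{n+1}$. The polar of a cone $X$ is $X^\circ$. We set $\inf\emptyset=+\infty$.

For a non-empty convex set $C$, the indicator function, the support function and the normal cone at $x$ are $\delta_C$, $\delta_C^*$ and $N_C(x)$. The *barrier cone* is $\operatorname{bar}C:=\operatorname{dom}\delta_C^*$. We denote by $W_C$ the orthogonal complement of the subspace parallel to $\operatorname{aff}C$.

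We use the standard facts on polyhedral sets and functions [7, Section 19]. The class of maxima of finitely many affine functions is denoted by $\mathcal P$. Every $f\in\Gamma$ is continuous relative to each polytope contained in its domain [7, Theorem 10.2].

Let $f\in\Gamma$ and $C=\operatorname{dom}f$. From the definition of $f^*$,
$$f^*(u+v)\le f^*(u)+\delta_C^*(v),\quad\text{with equality if }v\in W_C. \tag{1}$$
If $f+a\le g\le f+b$ for constants $a,b$, then $f^*-b\le g^*\le f^*-a$. Bounded perturbations therefore change neither $\operatorname{dom}f$ nor $\operatorname{dom}f^*$. By [7, Theorem 23.5],
$$S_f(u):=\operatorname{argmin}\,(f-\langle u,\cdot\rangle)=\partial f^*(u)=\{x\mid u\in\partial f(x)\}.$$

**Definition 2.1** *A convex set $C$ is polyhedral at $x\in C$ if it coincides with a polyhedron in a neighborhood of $x$. A function $f\in\Gamma$ is polyhedral at $x\in\operatorname{dom}f$ if it coincides with a polyhedral function in a neighborhood of $x$. The points of $C$, respectively of $\operatorname{dom}f$, where this fails form the singular sets $\operatorname{Sing}C$ and $\operatorname{Sing}f$.*

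Clearly $\operatorname{Sing}C\subset C\setminus\operatorname{rint}C$. The set $\operatorname{Sing}f$ is closed relative to $\operatorname{dom}f$ and contains $\operatorname{Sing}(\operatorname{dom}f)$.

**Lemma 2.1** *Let $f\in\Gamma$.*

(i) *$f$ is quasipolyhedral if and only if $\operatorname{Sing}f=\emptyset$.*

(ii) *If $f$ is polyhedral at $x$, then $\partial f(x)$ is a non-empty polyhedron, and $f(x+y)=f(x)+\delta^*_{\partial f(x)}(y)$ for all $y$ near $0_n$.*

*Proof.* (i) Suppose that $\operatorname{Sing}f=\emptyset$, and let $Q\subset\mathbb R^{n+1}$ be a polytope. The compact convex set $Q\cap\operatorname{epi}f$ is covered by finitely many closed cubes, each meeting $\operatorname{epi}f$ in a polytope. It is thus a convex finite union of polytopes, hence a polytope.

Conversely, let $f$ be quasipolyhedral and $x\in\operatorname{dom}f$. Consider the polytope
$$E:=\operatorname{epi}f\cap\big((x+\operatorname{cl}\mathbb B_\infty)\times[f(x)-1,f(x)+1]\big)$$
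and the polyhedral function $p\ge f$ with epigraph $E+\mathbb R_+e$. We have $p(y)=f(y)$ whenever $\|y-x\|_\infty\le1$ and $|f(y)-f(x)|\le1$.

Choose a ball $U\subset x+\mathbb B_\infty$, centered at $x$, such that $f>f(x)-1$ on $U$ and $p<f(x)+1$ on $U\cap\operatorname{dom}p$. If some $y\in U\cap\operatorname{dom}f$ had $f(y)\ge f(x)+1$, continuity on $[x,y]$ would give $y'\in U$ with $p(y')=f(y')=f(x)+1$, which is impossible. Hence $f=p$ on $U$.

(ii) Both assertions are local. For a polyhedral function they follow by discarding the affine pieces and the constraints that are inactive at $x$. ■

**Remark 2.1** Several questions below reduce to the case $\operatorname{int}C\neq\emptyset$, where $C=\operatorname{dom}f$. A translation of $f$ only adds a linear function to $f^*$, so we may suppose that $0_n\in C$. Let $V:=\operatorname{aff}C=W_C^\perp$, and let $f_0$ be the restriction of $f$ to $V$, with its conjugate computed in $V$. Then $f^*$ is the composition of $f_0^*$ with the orthogonal projection onto $V$. Consequently $\operatorname{dom}f^*$, its relative interior, its singular set and $\operatorname{Sing}f^*$ are obtained by adding $W_C$ to the corresponding sets for $f_0$. Moreover, $f$ is quasipolyhedral if and only if $f_0$ is.

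## 3. Polyhedral points of the conjugate

**Proposition 3.1** *Let $f\in\Gamma$ be quasipolyhedral and $u\in\operatorname{dom}f^*$. Then $f^*$ is polyhedral at $u$ if and only if $S_f(u)$ is a non-empty polyhedron. Hence $f^*$ is quasipolyhedral if and only if $S_f(u)$ is a non-empty polyhedron whenever $f-\langle u,\cdot\rangle$ is bounded from below.*

*Proof.* Necessity is Lemma 2.1(ii) applied to $f^*$.

For sufficiency, subtract an affine function from $f$ so that $u=0_n$ and $\min f=0$. Put $S:=S_f(0_n)$. As $f\le\delta_S$, we have $f^*\ge\delta_S^*$. We shall prove that equality holds near $0_n$.

Write $S$ as the sum of $\operatorname{conv}\{x_1,\dots,x_m\}$ and a finitely generated cone. A linear function that is bounded above on $S$ attains its maximum over $S$ at some $x_i$, so
$$\operatorname{dom}\delta_S^*=N_S(x_1)\cup\dots\cup N_S(x_m). \tag{2}$$
By Lemma 2.1, $P_i:=\partial f(x_i)$ is a polyhedron containing $0_n$, and $f(x_i+y)=\delta^*_{P_i}(y)$ for small $y$. Thus $S-x_i$ coincides with $(\operatorname{cone}P_i)^\circ$ near $0_n$. The cone generated by $P_i$ is polyhedral, so $N_S(x_i)=\operatorname{cone}P_i$, and this cone coincides with $P_i$ near $0_n$. Therefore, for some $\rho>0$,
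$$N_S(x_i)\cap\rho\mathbb B\subset\partial f(x_i),\qquad i=1,\dots,m.$$
If $\|v\|<\rho$ and $\delta_S^*(v)<+\infty$, then (2) gives $i$ with $v\in N_S(x_i)$. Hence $v\in\partial f(x_i)$ and $f^*(v)=\langle v,x_i\rangle=\delta_S^*(v)$. So $f^*$ coincides on $\rho\mathbb B$ with the polyhedral function $\delta^*_S$.

The last assertion follows from Lemma 2.1(i). ■

**Corollary 3.1** *If $f\in\Gamma$ is quasipolyhedral, then $\operatorname{Sing}f^*$ does not meet $\operatorname{rint}(\operatorname{dom}f^*)$. In particular, $f^*$ is quasipolyhedral if $\operatorname{dom}f^*$ is relatively open.*

*Proof.* Let $D=\operatorname{dom}f^*$ and $u\in\operatorname{rint}D$. Applying [7, Theorem 23.4] in $\operatorname{aff}D$, we get $S_f(u)=S_0+W_D$ with $S_0\subset W_D^\perp$ non-empty and bounded. For large $M$, the graph of $f$ over $S_0$ is the intersection of $\operatorname{epi}f$ with the polytope
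$$\{(x,\langle u,x\rangle-f^*(u))\mid x\in W_D^\perp,\ \|x\|_\infty\le M\}.$$
So $S_0$ is a polytope, and Proposition 3.1 applies. ■

The case $\operatorname{dom}f=\operatorname{dom}f^*=\mathbb R^n$ is [5, Proposition 5.2].

## 4. Farkas-Minkowski representations and the conjugate

In this section $f$ is finite-valued and quasipolyhedral. Let $\langle a_t,\cdot\rangle-b_t$, $t\in T$, be the distinct affine functions that agree with $f$ on some non-empty open set. They are minorants of $f$, and $b_t=f^*(a_t)$. We introduce the *facet system* and the *cells* of $f$:
$$\sigma_f:=\{\langle a_t,x\rangle-x_{n+1}\le b_t,\ t\in T\},\qquad X_t:=\{x\mid f(x)=\langle a_t,x\rangle-b_t\}=S_f(a_t).$$
The graphs of $f$ over the cells are the facets of $\operatorname{epi}f$.

By Lemma 2.1(ii), each vertex of the polytope $\partial f(x)$ is the gradient of $f$ on an open set having $x$ in its closure. Hence
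$$\partial f(x)=\operatorname{conv}\{a_t\mid x\in X_t\}, \tag{3}$$
and $\operatorname{epi}f$ is the solution set of $\sigma_f$.

A consistent linear system is *Farkas-Minkowski* (FM) if each of its linear consequences follows from a finite subsystem. Up to scaling, the non-trivial consequences of $\sigma_f$ are the inequalities $\langle a,x\rangle-x_{n+1}\le b$ with $(a,b)\in\operatorname{epi}f^*$. By Farkas' lemma, $\sigma_f$ is FM if and only if
$$\operatorname{epi}f^*=G:=\operatorname{conv}\{(a_t,b_t),\ t\in T\}+\mathbb R_+e \tag{4}$$
(compare [5, Remark 7.1]). In any case, $\operatorname{epi}f^*=\operatorname{cl}G$.

Under (4), the test of Proposition 3.1 is needed only at the points $a_t$. A related reduction to extreme points, for line-free closed convex sets, was announced by Soltan [8].

**Proposition 4.1** *Let $f$ be finite-valued and quasipolyhedral. Then $f^*$ is quasipolyhedral if and only if $\sigma_f$ is FM and every cell $X_t$ is a polyhedron.*

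*Proof.* Let $f^*$ be quasipolyhedral. By Proposition 3.1 the cells are polyhedra, and each $u\in\operatorname{dom}f^*$ belongs to some $\partial f(x)$. By (3), $u=\sum\lambda_ta_t$ is a convex combination over indices with $x\in X_t$. Then $f^*(u)=\langle u,x\rangle-f(x)=\sum\lambda_tb_t$, which proves (4).

Conversely, suppose that (4) holds and that the cells are polyhedra. Let $u\in\operatorname{dom}f^*$. There are a finite set $J\subset T$ and positive weights $\lambda_t$, $t\in J$, with sum $1$, such that $u=\sum\lambda_ta_t$ and $f^*(u)\ge\sum\lambda_tb_t$.

On the simplex of weights indexed by $J$, the convex function $\mu\mapsto f^*(\sum\mu_ta_t)-\sum\mu_tb_t$ is non-positive. It vanishes at the relative interior point $\lambda$, so it vanishes identically. For $w=\sum\mu_ta_t$ we obtain
$$f(x)-\langle w,x\rangle+f^*(w)=\sum_{t\in J}\mu_t\big(f(x)-\langle a_t,x\rangle+b_t\big).$$
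Thus, whenever all the $\mu_t$ are positive, $S_f(w)$ is the polyhedron $X:=\bigcap_{t\in J}X_t$. In particular, $S_f(u)=X$.

Fix $s\in J$. By Proposition 3.1, $f^*$ is polyhedral at $a_s$, and hence at all nearby points of its domain. Some of these points are combinations $w$ with positive weights, so $X\ne\emptyset$. Proposition 3.1 completes the proof. ■

Neither condition can be dropped.

**Example 4.1** The function of [5, Example 7.1] interpolates $1/x$ linearly at the positive integers and is affine on $]-\infty,2]$. Its cells are intervals, but its infimum $0$ is not attained. So $0\in\operatorname{Sing}f^*$.

**Example 4.2** On $\mathbb R^2$, let $a_k:=(1/k,1/k^2)$ and
$$f(x):=\max\Big\{0,\ \sup_{k\ge1}\,(\langle a_k,x\rangle-1)\Big\}.$$
Since $a_k\to0_2$, this function is quasipolyhedral. At $(2k,-k^2)$ we have $\langle a_j,x\rangle-1=-(j-k)^2/j^2$, so $f=\max\{0,\langle a_k,\cdot\rangle-1\}$ near that point. Hence all the listed affine functions appear in $\sigma_f$, and the cell $\{f=0\}$ has infinitely many edges. So $0_2\in\operatorname{Sing}f^*$.

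However, $\sigma_f$ is FM. Indeed, $G$ is the sum of $\mathbb R_+e$ and the convex hull of the compact set $\{0_3,e\}\cup\{(a_k,1),\ k\ge1\}$, so it is closed.

## 5. Domains of a pair of conjugate functions

We now determine which two sets can be the domains of a function in $\Gamma$ and of its conjugate. The case of a single domain is classical: convex $F_\sigma$ sets are projections of closed convex sets [6], and $F_\sigma$ sets are the natural domains for closed convex functions (see also [2]). Step 1 below is a version of this fact.

**Lemma 5.1** *Let $A\subset\mathbb R^n\times\mathbb R$ be non-empty and closed, with projection $A_0$ onto $\mathbb R^n$, and let*
$$h(x):=\sup\{\langle u,x\rangle-\beta\mid(u,\beta)\in A\}.$$
*If $\operatorname{int}(\operatorname{dom}h)\ne\emptyset$, then $\operatorname{dom}h^*=\operatorname{conv}A_0+\operatorname{bar}(\operatorname{dom}h)$.*

*Proof.* The inclusion $\supset$ follows from (1).

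For the other one, translate $h$ and subtract a constant so that $h\le0$ on $\rho\operatorname{cl}\mathbb B$ for some $\rho>0$. This preserves $A_0$ and the closedness of $A$, and now $\beta\ge\rho\|u\|$ on $A$.

Since $\operatorname{epi}h^*=\operatorname{cl}(\operatorname{conv}A+\mathbb R_+e)$, Carathéodory's theorem expresses any $(u,\beta)\in\operatorname{epi}h^*$ as
$$(u,\beta)=\lim_{k\to\infty}\Big(\sum_{i=1}^{n+2}\lambda_{ik}(u_{ik},\beta_{ik})+\mu_ke\Big),$$
with $(u_{ik},\beta_{ik})\in A$, convex weights $\lambda_{ik}$ and $\mu_k\ge0$. The non-negative numbers $\lambda_{ik}\beta_{ik}$ are bounded, and hence so are the vectors $\lambda_{ik}u_{ik}$. Along a subsequence, $\lambda_{ik}\to\lambda_i$ and $\lambda_{ik}(u_{ik},\beta_{ik})\to(v_i,\gamma_i)$ for every $i$.

If $\lambda_i>0$, then $v_i/\lambda_i\in A_0$, because $A$ is closed. If $\lambda_i=0$, then for all $x\in\operatorname{dom}h$
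$$\langle v_i,x\rangle-\gamma_i\le\lim_k\lambda_{ik}h(x)=0,$$
so $v_i\in\operatorname{bar}(\operatorname{dom}h)$. As $u=\sum v_i$ and $\sum\lambda_i=1$, the result follows. ■

**Proposition 5.1** *Let $C,D\subset\mathbb R^n$ be non-empty. There exists $h\in\Gamma$ with $\operatorname{dom}h=C$ and $\operatorname{dom}h^*=D$ if and only if $C$ and $D$ are convex $F_\sigma$ sets and*
$$C+\operatorname{bar}D\subset C,\qquad D+\operatorname{bar}C\subset D. \tag{5}$$

*Proof.* The domain of a function in $\Gamma$ is a countable union of closed sublevel sets. The inclusions (5) follow from (1), applied to $h^*$ and to $h$. We prove the converse in three steps.

*Step 1. There is a finite-valued convex function $g$ with $\operatorname{dom}g^*=C$.* Write $C=\bigcup_{j\ge1}K_j$ with $K_j$ non-empty and compact. Put $\alpha_j:=j(1+\max_{x\in K_j}\|x\|)$ and
$$g(u):=\sup\{\langle u,x\rangle-\alpha_j\mid x\in K_j,\ j\ge1\}.$$
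The terms with $j\ge\|u\|$ are negative, so $g$ is finite-valued. The set $\bigcup_jK_j\times\{\alpha_j\}$ is closed, and Lemma 5.1 gives $\operatorname{dom}g^*=C$.

*Step 2. The case $\operatorname{int}C\neq\emptyset$.* Let
$$m(x):=\sup_{u\in D}\,(\langle u,x\rangle-g(u))=(g+\delta_{\operatorname{cl}D})^*(x).$$
As $g$ is finite-valued, $m$ is the infimal convolution of $g^*$ and $\delta_D^*$ [7, Theorem 16.4]. Thus $\operatorname{dom}m=C+\operatorname{bar}D=C$.

Partition $\mathbb R^n$ into a locally finite family of sets of diameter at most $1$, on each of which the oscillation of $g$ is at most $1$. Let $N$ consist of one point of $D$ from each part that meets $D$. Write $D=\bigcup_{j\ge1}L_j$ with $L_j$ non-empty and compact, and put $\beta_j:=j+\max_{L_j}|g|$. The set
$$A:=\{(u,g(u))\mid u\in N\}\cup\bigcup_{j\ge1}L_j\times\{\beta_j\}$$
is closed, lies in $\operatorname{epi}g$, and projects onto $D$. By the choice of $N$, the function $h$ associated with $A$ in Lemma 5.1 satisfies
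$$m(x)-\|x\|-1\le h(x)\le m(x).$$
Therefore $\operatorname{dom}h=C$, and the lemma gives $\operatorname{dom}h^*=D+\operatorname{bar}C=D$.

*Step 3. The general case.* Translate so that $0_n\in C$, and let $V=\operatorname{aff}C$. Since $W_C\subset\operatorname{bar}C$, we have $D=D_0+W_C$ with $D_0:=D\cap V$. The barrier cones of $C$ and $D_0$ in $V$ are $V\cap\operatorname{bar}C$ and $\operatorname{bar}D$, so $(C,D_0)$ satisfies (5) in $V$. Apply Step 2 in $V$, extend the resulting function by $+\infty$, and use Remark 2.1. ■

## 6. Conjugates with a prescribed singular set

**Definition 6.1** *Given non-empty convex sets $C,D\subset\mathbb R^n$, a set $Z$ is admissible for $(C,D)$ if it is closed relative to $D$ and*
$$\operatorname{Sing}D\subset Z\subset D\setminus\operatorname{rint}D,\qquad Z+W_C\subset Z.$$

We shall show that, when $\operatorname{Sing}C=\emptyset$, every admissible set can be produced by an arbitrarily small perturbation. The first lemma confines a function between two polyhedral bounds that coincide on a given polytope. Notice that $p\le\psi\le q^*$ is equivalent to $q\le\psi^*\le p^*$, so the lemma applies on either side of the conjugacy.

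**Lemma 6.1** *Let $\psi\in\Gamma$ and $p,q\in\mathcal P$ satisfy $p\le\psi\le q^*$. Let $L\subset\operatorname{dom}\psi$ be a non-empty polytope and $\tau>0$. There exist $\psi'\in\Gamma$ and $p',q'\in\mathcal P$ such that:*

(i) *$\psi-\tau\le\psi'\le\psi$ and $p'\le\psi'\le(q')^*$, and the last two inequalities are equalities on $L$;*

(ii) *$p'=\max\{p,\ell_1,\dots,\ell_m\}$, where each $\ell_i$ is an affine minorant of $\psi$ with $(\psi-\ell_i)(u_i)<\tau$ for some $u_i\in L$;*

(iii) *$q'=\max\{q,(p'+\delta_L)^*\}$.*

*Proof.* The function $\psi$ is the supremum of its affine minorants and is continuous on $L$. By compactness, there are $\ell_1,\dots,\ell_m$ as in (ii) with $\max_i\ell_i>\psi-\tau$ on $L$. Define $p'$ and $q'$ by (ii) and (iii), and put $\psi':=\max\{\psi-\tau,p'\}$. Since $L$ is a polytope, $q'\in\mathcal P$.

We have $\psi'\le\psi\le q^*$. Also $\psi'=p'$ on $L$, so $\psi'\le p'+\delta_L$. Taking conjugates gives $(\psi')^*\ge q'$, that is, $\psi'\le(q')^*$. Finally, (iii) gives $(q')^*\le p'+\delta_L$, whence the equalities on $L$. ■

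For the next two lemmas, fix convex sets $C,D$ with $\operatorname{int}C\ne\emptyset$, an admissible set $Z$, and $u_0\in\operatorname{rint}D$. Let $\Gamma(C,D)$ be the class of those $\psi\in\Gamma$ with $\operatorname{dom}\psi=D$ and $\operatorname{dom}\psi^*=C$.

For a convex function $\psi$ that is finite on $D$, for $z,u\in D$ and for $0<t<1$, put
$$\Delta_t\psi(z,u):=(1-t)\psi(z)+t\psi(u)-\psi((1-t)z+tu)\ge0.$$
This quantity is additive in $\psi$ and vanishes for affine functions. Hence every affine minorant $\ell$ of $\psi$ satisfies
$$\Delta_t\psi(z,u)\le(1-t)(\psi-\ell)(z)+t(\psi-\ell)(u). \tag{6}$$
If $\psi$ is changed by at most $c$ on $D$, then $\Delta_t\psi$ changes by at most $2c$.

**Definition 6.2** *A function $\psi\in\Gamma(C,D)$ is curved along $Z$ if*
$$\inf_{z\in Z,\ u\in L}\Delta_{1/2}\psi(z,u)>0\quad\text{for every polytope }L\subset D\setminus Z \tag{7}$$
*and*
$$\lim_{t\downarrow0}\ \frac1t\inf_{z\in Z}\Delta_t\psi(z,u_0)=+\infty. \tag{8}$$

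**Lemma 6.2** *For every $\psi\in\Gamma(C,D)$ and $\eta>0$ there is $\varphi\in\Gamma(C,D)$, curved along $Z$, with $\psi-\eta\le\varphi\le\psi$.*

*Proof.* If $Z=\emptyset$, take $\varphi=\psi$. Otherwise, choose affinely independent points $x_0,\dots,x_n\in C$, and put
$$g_i(u):=\psi(u)+\psi^*(x_i)-\langle u,x_i\rangle\ge0,\qquad d(u):=\operatorname{dist}(u,\operatorname{aff}D\setminus\operatorname{rint}D).$$
The function $d$ is continuous, is concave on $D$ and vanishes on $Z$, and $d(u_0)>0$. With $\alpha:=\min\{1,\eta/2\}$, define
$$\varphi:=\psi+\frac{\alpha}{n+1}\sum_{i=0}^n\exp(-g_i)+\alpha\exp(-\sqrt d\,)-2\alpha\quad\text{on }D,$$
and $\varphi:=+\infty$ elsewhere. Then $\psi-\eta\le\varphi\le\psi$.

The function $\theta(s):=s+\alpha\exp(-s)$ is convex and increasing on $[0,+\infty[$, and we set $\theta(+\infty)=+\infty$. Up to an affine function, $\varphi$ is the sum of $(n+1)^{-1}\sum_i\theta\circ g_i$ and $\alpha\exp(-\sqrt d\,)$. Each $\theta\circ g_i$ is closed and convex. The last summand is continuous, and it is convex on $D$ because $s\mapsto\exp(-\sqrt s\,)$ is convex and decreasing. Thus $\varphi\in\Gamma(C,D)$, and it suffices to check each of (7) and (8) on one summand.

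Let $L\subset D\setminus Z$ be a non-empty polytope. It is disjoint from $\operatorname{cl}Z$, so it has positive distance from $Z$. We have
$$\big(g_i(z)-g_i(u)\big)-\big(g_0(z)-g_0(u)\big)=\langle u-z,x_i-x_0\rangle,$$
and the vectors $x_i-x_0$ span $\mathbb R^n$. So there is $c>0$ such that, for all $z\in Z$ and $u\in L$, some $i$ satisfies $|g_i(z)-g_i(u)|\ge c$. If $R$ bounds all the $g_i$ on $L$, then for that $i$
$$\Delta_{1/2}(\theta\circ g_i)(z,u)\ge\frac\alpha2\Big(\exp\big(-\tfrac{g_i(z)}2\big)-\exp\big(-\tfrac{g_i(u)}2\big)\Big)^2\ge\frac\alpha2\exp(-R)\big(1-\exp(-\tfrac c2)\big)^2 .$$
This proves (7).

For $z\in Z$, concavity gives $d((1-t)z+tu_0)\ge t\,d(u_0)$. Therefore
$$\Delta_t\varphi(z,u_0)\ge\alpha\Big(1-t-\exp\big(-\sqrt{t\,d(u_0)}\big)\Big),$$
which proves (8). ■

We call $(\psi,p,q)$ a *frame* if $\psi\in\Gamma(C,D)$, $p,q\in\mathcal P$, and
$$p\le\psi\le q^*,\qquad\inf_Z(\psi-p)>0 .$$
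The last condition leaves room to bend $\psi$ near $Z$. The next lemma shows that it can be preserved while the bounds are brought together on both sides of the conjugacy.

**Lemma 6.3** *Let $(\psi,p,q)$ be a frame, let $K\subset C$ and $L\subset D\setminus Z$ be non-empty polytopes, and let $\eta,M>0$. There exist a frame $(\psi',p',q')$ and $t\in\,]0,1[$ such that:*

(i) *$p'\ge p$, $q'\ge q$, and $|\psi'-\psi|\le\eta$ on $D$;*

(ii) *$p'=(q')^*$ on $L$, and $q'=(p')^*$ on $K$;*

(iii) *$\Delta_t\psi'(z,u_0)\ge Mt$ for all $z\in Z$.*

*Proof. Step 1. Bending near $Z$.* Choose $\gamma>0$ with $\psi-p\ge2\gamma$ on $Z$. By Lemma 6.2, take $\varphi$ curved along $Z$ with $\psi-\min\{\gamma,\eta/2\}\le\varphi\le\psi$. Put $\psi_1:=\max\{\varphi,p\}$. Then
$$p\le\psi_1\le\psi\le q^*,\qquad\psi_1\ge\psi-\eta/2,\qquad\psi_1-p\ge\gamma\ \text{ on }Z.$$
According as $\psi_1$ equals $\varphi$ or $p$ at $(1-t)z+tu$, we obtain
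$$\Delta_t\psi_1(z,u)\ge\min\{\Delta_t\varphi(z,u),\,(1-t)\gamma\},\qquad z\in Z,\ u\in D.$$
So $\psi_1$ is curved along $Z$.

The function $x\mapsto\psi_1(u_0)+\psi_1^*(x)-\langle u_0,x\rangle$ is bounded above on $K$ by some $M'\ge M$. By (8), fix $t\in\,]0,1[$ with
$$\Delta_t\psi_1(z,u_0)\ge(M'+1)t,\qquad z\in Z. \tag{9}$$
Applying (6) with $u=u_0$ and $\ell=\langle\cdot,x\rangle-\psi_1^*(x)$, we get
$$\psi_1(z)+\psi_1^*(x)-\langle z,x\rangle\ge t,\qquad z\in Z,\ x\in K. \tag{10}$$
Define the positive numbers
$$\kappa:=\min\Big\{\gamma,\ t,\ \inf_{z\in Z,\,u\in L}\Delta_{1/2}\psi_1(z,u)\Big\},\qquad\tau:=\tfrac14\min\{\kappa,\eta\}.$$

*Step 2. Closing the bounds on $L$.* Apply Lemma 6.1 to $\psi_1,p,q,L,\tau$, and call the result $(\psi_2,p_2,q_2)$. By (6) with parameter $1/2$, each new minorant $\ell_i$ satisfies $\psi_1-\ell_i\ge2\kappa-\tau\ge\kappa$ on $Z$. Hence
$$p_2\le\psi_1-\kappa\quad\text{on }Z. \tag{11}$$

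*Step 3. Closing the bounds on $K$.* Since $q_2\le\psi_2^*\le p_2^*$, we can apply Lemma 6.1 to $\psi_2^*,q_2,p_2,K,\tau$. We obtain $g\in\Gamma$, $q'\ge q_2$ and $p'=\max\{p_2,(q'+\delta_K)^*\}$ such that
$$\psi_2^*-\tau\le g\le\psi_2^*,\qquad q'\le g\le(p')^*,\qquad q'=g=(p')^*\ \text{ on }K.$$
Put $\psi':=g^*$. Then $p'\le\psi'\le(q')^*$ and $\psi_2\le\psi'\le\psi_2+\tau$. Thus $|\psi'-\psi_1|\le\tau$ on $D$, $\psi'\in\Gamma(C,D)$, and (i) holds.

The chain $p_2\le p'\le(q')^*\le q_2^*$ consists of equalities on $L$, which completes (ii). Assertion (iii) follows from (9), because $2\tau\le t$.

It remains to verify the gap on $Z$. On $K$ we have $q'=g\ge\psi_2^*-\tau\ge\psi_1^*-\tau$. By (10), for $z\in Z$,
$$(q'+\delta_K)^*(z)\le\sup_{x\in K}\big(\langle z,x\rangle-\psi_1^*(x)\big)+\tau\le\psi_1(z)-t+\tau .$$
Together with (11), this gives $p'\le\psi_1-\kappa+\tau$ on $Z$. Therefore $\psi'-p'\ge\kappa-2\tau\ge\kappa/2$ on $Z$. ■

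**Proposition 6.1** *Let $h\in\Gamma$, $C=\operatorname{dom}h$ and $D=\operatorname{dom}h^*$. Suppose that $\operatorname{Sing}C=\emptyset$ and that $Z$ is admissible for $(C,D)$. For every $\varepsilon>0$ there is a quasipolyhedral function $f\in\Gamma$ with*
$$h-\varepsilon\le f\le h+\varepsilon\qquad\text{and}\qquad\operatorname{Sing}f^*=Z .$$
*Moreover, $f$ can be chosen so that $S_f(z)=\emptyset$ for all $z\in Z$.*

*Proof.* Since $Z+W_C=Z$, Remark 2.1 allows us to suppose that $\operatorname{int}C\ne\emptyset$. (If $C$ is a singleton, then $D=\mathbb R^n$ and $Z=\emptyset$, and we take $f=h$.)

Each point of $C$ is the center of a closed cube meeting $C$ in a polytope. Countably many of the corresponding open cubes cover $C$. So there are non-empty polytopes $K_k\subset C$, $k\ge1$, such that near each of its points $C$ coincides with some $K_k$. Likewise, as $Z$ is closed in $D$ and contains $\operatorname{Sing}D$, there are non-empty polytopes $L_k\subset D\setminus Z$ such that near each point of $D\setminus Z$ the set $D$ coincides with some $L_k$.

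Take $x_0\in C$ and $u_0\in\operatorname{rint}D$, and start from the frame
$$\psi_0:=h^*,\qquad p_0:=\langle\cdot,x_0\rangle-h(x_0)-1,\qquad q_0:=\langle u_0,\cdot\rangle-h^*(u_0).$$
Let $\eta_1:=\varepsilon/2$. At stage $k\ge1$, apply Lemma 6.3 to $(\psi_{k-1},p_{k-1},q_{k-1})$ with $K_k$, $L_k$, $\eta_k$ and $M=k+1$. This gives a frame $(\psi_k,p_k,q_k)$ and a number $t_k$. Put $\eta_{k+1}:=\min\{\eta_k/2,t_k/4\}$.

The functions $\psi_k$ converge uniformly on $D$, and all of them equal $+\infty$ outside $D$. Their limit $\psi$ therefore belongs to $\Gamma$, and on $D$
$$|\psi-h^*|\le\varepsilon,\qquad|\psi-\psi_k|\le2\eta_{k+1}\le t_k/2 .$$
Let $f:=\psi^*$. Then $h-\varepsilon\le f\le h+\varepsilon$ and $f^*=\psi$.

For $j\ge k$ we have $p_k\le\psi_j\le q_k^*$. Hence $p_k\le f^*\le q_k^*$ and $q_k\le f\le p_k^*$. By Lemma 6.3(ii), $f=q_k$ on $K_k$ and $f^*=p_k$ on $L_k$. Thus, near each point of $C$, $f$ coincides with some $q_k+\delta_{K_k}$, and it is quasipolyhedral by Lemma 2.1. In the same way, $f^*$ is polyhedral at each point of $D\setminus Z$.

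Finally, let $z\in Z$. By Lemma 6.3(iii),
$$\Delta_{t_k}\psi(z,u_0)\ge(k+1)t_k-t_k=k\,t_k\qquad\text{for all }k.$$
If some affine minorant $\ell$ of $\psi$ had $\ell(z)=\psi(z)$, then (6) would give $k\le(\psi-\ell)(u_0)$ for all $k$, which is impossible. So $S_f(z)=\partial\psi(z)=\emptyset$, and $z\in\operatorname{Sing}f^*$ by Lemma 2.1(ii). ■

We can now state the main result.

**Proposition 6.2** *Let $C,D,Z\subset\mathbb R^n$. There exists a quasipolyhedral function $f\in\Gamma$ with*
$$\operatorname{dom}f=C,\qquad\operatorname{dom}f^*=D,\qquad\operatorname{Sing}f^*=Z$$
*if and only if the following conditions hold:*

(i) *$C$ is a non-empty convex set with $\operatorname{Sing}C=\emptyset$, and $D$ is a non-empty convex $F_\sigma$ set;*

(ii) *$C+\operatorname{bar}D\subset C$ and $D+\operatorname{bar}C\subset D$;*

(iii) *$Z$ is closed relative to $D$, $\operatorname{Sing}D\subset Z\subset D\setminus\operatorname{rint}D$, and $Z+W_C\subset Z$.*

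*In that case, every $h\in\Gamma$ with $\operatorname{dom}h=C$ and $\operatorname{dom}h^*=D$ is a uniform limit of such functions.*

*Proof.* Suppose that $f$ exists. Then $\operatorname{Sing}C\subset\operatorname{Sing}f=\emptyset$, and the rest of (i) and (ii) follows from Proposition 5.1. The set $\operatorname{Sing}f^*$ is closed in $D$ and contains $\operatorname{Sing}D$. It misses $\operatorname{rint}D$ by Corollary 3.1, and it is invariant under $W_C$ by the equality case of (1).

Conversely, (i) implies that $C$ is a countable union of polytopes, hence an $F_\sigma$ set. Proposition 5.1 provides $h\in\Gamma$ with the two required domains, and Proposition 6.1 applies to any such $h$. ■

The first consequence identifies the exact hypothesis on the domains that can replace the finiteness and co-finiteness assumed in [5].

**Corollary 6.1** *Let $C,D$ satisfy conditions* (i) *and* (ii) *of Proposition 6.2. The class $\mathcal Q$ of quasipolyhedral functions $f$ with $\operatorname{dom}f=C$ and $\operatorname{dom}f^*=D$ is non-empty. Moreover:*

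(a) *every member of $\mathcal Q$ has a quasipolyhedral conjugate if and only if $D$ is relatively open;*

(b) *some member of $\mathcal Q$ has a quasipolyhedral conjugate if and only if $\operatorname{Sing}D=\emptyset$.*

*Proof.* Since $D+W_C=D$, both $D\setminus\operatorname{rint}D$ and $\operatorname{Sing}D$ are admissible. They are the largest and the smallest admissible sets. Apply Proposition 6.2 and Lemma 2.1(i). ■

**Corollary 6.2** *A function $h\in\Gamma$ is a uniform limit of functions that are quasipolyhedral together with their conjugates if and only if $\operatorname{dom}h$ and $\operatorname{dom}h^*$ are polyhedral at each of their points.*

*Proof.* Bounded perturbations preserve both domains, which gives necessity. For sufficiency, take $Z=\emptyset$ in Proposition 6.1. ■

**Example 6.1** For $C=\mathbb R^n$, condition (ii) and the invariance under $W_C$ hold automatically. Thus every non-empty convex $F_\sigma$ set $D$ is the domain of the conjugate of a finite-valued quasipolyhedral function. If $D$ is a closed cube, the possible sets $\operatorname{Sing}f^*$ are exactly the closed subsets of its boundary. For $n\ge2$ these include Cantor sets. If $n\ge2$ and $D$ is a closed Euclidean ball, the only possibility is the whole sphere.
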